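\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Offline Policy Evaluation via Action-Free Predictive Features: A Sharp Threshold for Policy Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features that predict the future under the behavior policy can be learned without actions or rewards. We determine when they suffice to evaluate a different policy, assuming stationary logged trajectories, bounded rewards, known importance ratios and coverage of the target occupancy. Let $\chi^2$ bound the chi-square divergence between the policies at each state, and let $\beta$ bound the one-step correlation of the behavior chain outside the feature span. If $\chi^2<(1-\beta)/(1+\beta)$, the best linear approximation to the target value can be estimated with a sample size polynomial in the dimension, horizon, coverage and inverse accuracy, with degree depending on $\beta$ and $\chi$. No realizability or completeness is assumed, and neither chain needs to mix. The estimator combines logarithmically many multi-step Bellman residuals with matrix weights computed from the data. If $\chi^2>(1-\beta)/(1+\beta)$, the worst-case sample size is exponential in the horizon, even when the behavior state-transition kernel is known exactly. It remains superpolynomial when the value lies in the feature span. Below the threshold, the bias of our estimator decays at the optimal geometric rate in the number of steps.
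\end{abstract}

\section{Introduction}

Offline reinforcement learning draws conclusions about a decision rule from records produced by another one. Its basic task is off-policy evaluation (OPE). Importance sampling solves this task without a model \citep{precup}, but its variance can grow exponentially with the horizon. Function approximation can avoid that cost when a chosen class is closed under the target Bellman operator \citep{djw}, or contains the target value function or occupancy ratio \citep{uehara,lijiang,vdlk}. All of these conditions concern a policy that was never run. Even a correctly specified value class and good coverage are not enough in general \citep{foster,jia}.

The behavior dynamics are more accessible, since they can be studied from state sequences alone. Building features from them is an established idea \citep{mahadevan}. Recently, \citet{blz} combined a critic made of predicted future features under the behavior policy with a convex mixture of one-step and two-step Bellman residuals. They caution that such predictions may lose relevance when the policies differ substantially. They also leave open a bound on the value error and a reliable offline choice of the mixing weight. This raises the question we study: how much policy mismatch can action-free features tolerate, and how should residuals be mixed to use them?

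Several earlier results use short trajectory segments. \citet{duanw} analyze multi-step temporal difference methods under misspecification, and \citet{ajs} find optimal approximation factors for one-step data. \citet{huwager} obtain the minimax rate for long-run values when the entire target chain mixes. \citet{dann} extrapolate rewards in MDPs of exactly low rank with unknown features, at a cost exponential in the rank. Here the features are supplied, the target kernel may have infinite rank, and both chains may be arbitrarily slow along the features.

Our main result is a threshold. We assume stationary data, bounded rewards, known ratios and coverage. Let $\chi^2$ bound the statewise chi-square divergence between the policies, and let $\beta$ bound the behavior correlation that the features leave unexplained. For fixed $\beta$ and $\chi$, evaluation has polynomial sample complexity if
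\begin{equation}\label{threshold}
\chi^2<\frac{1-\beta}{1+\beta}
\end{equation}
(Theorem~\ref{thm:easy}). If the inequality is strictly reversed, the worst-case cost is exponential in the horizon, even with exact action-free predictions of every function at every depth (Theorem~\ref{thm:hard}). Since $\beta$ need not be small, features of constant quality can give arbitrarily small error in the policy value. We also show that the geometric decay of the bias is optimal. For bounded features that capture the behavior chain exactly, we obtain a root-$n$ rate whenever $\chi<1$.

The algebra behind our mixing weights is the projection formalism of \citet{zwanzig} and \citet{mori}. Its discrete recursion appears in \citet{cerrillo} and \citet{lin}, and \citet{lorpaiboon} use it to reduce Galerkin bias for uncontrolled Markov processes. Our contributions are the off-policy sample bounds, the passage from behavior to target dynamics, and the matching impossibility results.

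\section{Background and Notation}

Consider an MDP $(\mathcal S,\mathcal A,\mathbf P,R,\gamma)$ with $|R(s,a)|\le1$ and horizon $H=1/(1-\gamma)$. The behavior policy $\pi_b$ and target policy $\pi$ are stationary and Markov. Write $P_b$ and $P_\pi$ for their state-transition operators, so that $P_bf(s)=\E[f(S_1)\mid S_0=s]$. Expectations are under the behavior policy unless stated otherwise. Let $\mu$ be an invariant distribution of $P_b$. Functions carry the norm of $L^2(\mu)$, vectors the Euclidean norm, and operators the induced norm.

The data are $n$ independent behavior trajectories of $T$ transitions each, started from $\mu$. The ratios $\rho_t=\pi(A_t|S_t)/\pi_b(A_t|S_t)$ are observed. With $r$ the mean reward under $\pi$, put
\[
K=\gamma P_\pi,\qquad G=\sum_{t\ge0}K^t,\qquad V^\pi=Gr .
\]

\begin{assumption}[Policy mismatch]\label{a:chi}
For every $s$, $\pi(\cdot|s)\ll\pi_b(\cdot|s)$ and $\E[(\rho_0-1)^2\mid S_0=s]\le\chi^2$, where $\chi>0$.
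\end{assumption}

\begin{assumption}[Coverage]\label{a:cov}
$(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t\le C\mu$.
\end{assumption}

We abbreviate $\omega=1+\chi^2$ and $\Gamma=H\sqrt C$.

The feature map $\phi:\mathcal S\to\mathbb R^d$ is fixed, or learned on separate data. We normalize it by $\E_\mu[\phi\phi^\top]=I$. Let $\Phi\theta=\theta^\top\phi$, and let $Q=I-\Phi\Phi^*$ be the projection onto the orthogonal complement of the features. The estimand is $\theta^*=\Phi^*V^\pi$. It satisfies
\[
\|\Phi\theta-V^\pi\|^2=\min_{\vartheta}\|\Phi\vartheta-V^\pi\|^2+\|\theta-\theta^*\|^2 .
\]
If an initial distribution has density $w$ with respect to $\mu$ and $w$ is in the feature span, its policy value is exactly $\langle\Phi^*w,\theta^*\rangle$, however poorly the features approximate $V^\pi$. An estimator is \emph{$\varepsilon$-accurate} on a class of problems if $\|\wh\theta-\theta^*\|\le\varepsilon$ with probability at least $2/3$ on each of them.

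\section{Methodology}

We construct the residual mixture, relate its bias to the behavior chain, and then turn to finite samples. All proofs are in the appendices.

\subsection{Matrix-Weighted Bellman Residual}

The $j$-step residual of $\Phi\theta$ is $\delta^{(j)}_\theta=\sum_{t<j}K^tr+K^j\Phi\theta-\Phi\theta$. Testing it against the features gives
\[
\Phi^*\delta^{(j)}_\theta=g_j+(M_j-M_0)\theta,\qquad
M_j=\Phi^*K^j\Phi,\qquad g_j=\Phi^*\sum_{t<j}K^tr .
\]
Define $d\times d$ weights recursively by
\begin{equation}\label{weights}
U_0M_0=I,\qquad \sum_{i=0}^jU_iM_{j-i}=0\quad(1\le j\le k),
\end{equation}
and consider the mixed equation
\begin{equation}\label{mixed}
\sum_{j=1}^kU_{k-j}\{g_j+(M_j-M_0)\theta\}=0 .
\end{equation}
The weights cancel every path along which the approximation error passes through the feature span at an intermediate time. Only paths that stay outside the span contribute to the bias.

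\begin{theorem}[Identification]\label{thm:id}
Suppose Assumptions~\ref{a:chi} and~\ref{a:cov} hold and $\|QP_\pi Q\|\le\kappa$ for some $\kappa\in(0,1)$. Put $\zeta_k=\sqrt\omega\,(\gamma\kappa)^{k-1}$. If $2\Gamma\zeta_k\le1$, then \eqref{mixed} has a unique solution $\theta_k$, and
\[
\|\theta_k-\theta^*\|\le2\Gamma\zeta_k\|QV^\pi\| .
\]
\end{theorem}

To compare with a convex mixture, suppose $QP_\pi Q=0$. Then
\[
\Phi^*\{(1-\alpha)\delta^{(1)}_{\theta^*}+\alpha\delta^{(2)}_{\theta^*}\}
=-\{(1-\alpha)I+\alpha M_1\}\Phi^*KQV^\pi .
\]
For one feature with $0<M_1<1$, the factor in braces vanishes only at $\alpha=1/(1-M_1)$. This is the choice made by \eqref{mixed} with $k=2$. It is a function of an observable moment, and it lies outside the interval $[0,1]$ considered by \citet{blz}.

\subsection{Action-Free Critic Representation}

The constant $\kappa$ refers to the target policy. We now replace it by a property of the logged state sequence.

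\begin{assumption}[Residual correlation]\label{a:beta}
$\|QP_bQ\|\le\beta$ for some $\beta\in[0,1)$. Equivalently, $|\E[f(S_0)g(S_1)]|\le\beta\|f\|\|g\|$ whenever $f$ and $g$ are orthogonal to the features.
\end{assumption}

This holds when the features span the singular functions of $P_b$ with singular values above $\beta$, and it is preserved when features are added. If $P_b$ has finite rank and the predictions $P_b\phi_0$ of some base features span its range, then including those predictions gives $QP_b=0$. In that case the population critic of \citet{blz} has $\beta=0$.

\begin{proposition}[Transfer]\label{prop:transfer}
(i) Under Assumptions~\ref{a:chi} and~\ref{a:beta} and condition \eqref{threshold},
\[
\|QP_\pi Q\|\le\kappa_\beta:=\beta+\chi\sqrt{1-\beta^2}<1 .
\]
(ii) Suppose a reference feature space satisfies Assumption~\ref{a:beta} with constant $\beta_0$, and each of its unit vectors is within distance $\tau$ of the span of $\phi$. Then $\|QP_bQ\|\le\beta_0+2\tau$.
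\end{proposition}

By part (ii), the first stage only needs a fixed accuracy, small enough to preserve \eqref{threshold}.

\subsection{Estimation}

Let $w_j=\gamma^j\rho_0\cdots\rho_{j-1}$, with $w_0=1$, and let $\E_n$ average over trajectories. For $0\le j\le k\le T$, set
\[
\wh M_j=\E_n[w_j\phi(S_0)\phi(S_j)^\top],\qquad
\wh g_j=\E_n\Big[\phi(S_0)\sum_{t<j}w_t\rho_tR_t\Big].
\]
The estimator $\wh\theta$ solves \eqref{weights} and \eqref{mixed} with these moments. It takes $O(nkd^2+k^2d^3)$ arithmetic operations and uses neither $P_b$ nor $\mu$. The fitted function is invariant under invertible linear changes of $\phi$, so the normalization need not be known.

\begin{theorem}[Finite-Sample Error]\label{thm:finite}
Assume the conditions of Theorem~\ref{thm:id} and $\sup_s\|\phi(s)\|\le B$. Put
\[
\Lambda=\frac{3\omega}{1-\gamma\kappa},\qquad
\eta=\frac{3k\sqrt\omega\,B^2\max\{1,\gamma\sqrt\omega\}^k}{\sqrt{n\delta}} .
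\]
If $12\Gamma\Lambda^2\eta\le1$, then with probability at least $1-\delta$,
\[
\|\wh\theta-\theta^*\|\le4\Gamma\zeta_k\|QV^\pi\|+24\Gamma H\Lambda^2\eta .
\]
In particular, let $\varepsilon\le1$ and $x=H^2\sqrt C/\varepsilon$. There is $c=c(\chi,\kappa)$ such that, for a suitable $k\le c\log(2x)$, the error is at most $\varepsilon$ with probability at least $1-\delta$ once
\begin{equation}\label{size}
n\ge c\,\delta^{-1}B^4x^{s}\log^2(2x),\qquad
s=2+\frac{\max\{0,\log(\gamma^2\omega)\}}{\log(1/(\gamma\kappa))} .
\end{equation}
\end{theorem}

The exponent is at most $2+\log\omega/\log(1/\kappa)$ for every horizon. This has the form found by \citet{huwager}, with mixing now required only outside the feature span. Theorem~\ref{thm:finite} allows any $\chi$, provided $\kappa<1$.

Normalized features can be very large on rare states. Trimming those states removes $B$ from the guarantee and gives the positive half of the threshold.

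\begin{theorem}[Tractability below the Threshold]\label{thm:easy}
Fix $\beta$ and $\chi$ satisfying \eqref{threshold}. There is $c=c(\beta,\chi)$ with the following property. For all $d,H,C$ and $\varepsilon\le1$, an estimator that is given $\phi$ and $\mu$ is $\varepsilon$-accurate under Assumptions~\ref{a:chi}--\ref{a:beta}, using
\[
n\le c\,(dHC/\varepsilon)^c\quad\text{trajectories of length}\quad T\le c\log(2HC/\varepsilon).
\]
\end{theorem}

\paragraph{Exact Predictions.}
When $QP_b=0$, the ratios can be centered, as in the Taylor expansions of \citet{tang}. For $i\in\{0,1\}$, let $e_{ij}=\gamma^{i+j}\prod_{t=i}^{i+j-1}(\rho_t-1)$ and
\[
\wh F_i=\E_n\sum_{j<k}e_{ij}\phi(S_0)\phi(S_{i+j})^\top,\qquad
\wh f_i=\E_n\sum_{j<k}e_{ij}\phi(S_0)\rho_{i+j}R_{i+j}.
\]
Define $\wh\theta_{\rm c}=\wh f_0+\wh F_0(I-\wh F_1)^{-1}\wh f_1$, which uses $T=k+1$ transitions.

\begin{theorem}[Parametric Rate]\label{thm:root}
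Suppose Assumptions~\ref{a:chi} and~\ref{a:cov} hold, $QP_b=0$, $\gamma\chi<1$ and $\sup_s\|\phi(s)\|\le B$. Choose $k$ with $(\gamma\chi)^k\le n^{-1/2}$. Then, with probability at least $1-\delta$,
\[
\|\wh\theta_{\rm c}-\theta^*\|\le\frac{72\,B^2H^2\sqrt{\omega C}}{(1-\gamma\chi)^2\sqrt{n\delta}},
\]
provided the right side is at most one.
\end{theorem}

\section{Lower Bounds}

Throughout this section, the estimator is given $\phi$, $\mu$, both policies, the exact kernel $P_b$, and the mean reward function under $\pi_b$. It can therefore compute any critic based on action-free prediction. The hard MDPs are finite and have at most four actions. Their number of states is unrestricted.

\begin{theorem}[Hardness above the Threshold]\label{thm:hard}
Fix $\beta\in[0,1)$ and $\chi^2>(1-\beta)/(1+\beta)$. There are $\varepsilon_0,c>0$ such that the following hold for all large $H$, on problems satisfying Assumptions~\ref{a:chi}--\ref{a:beta} with $d\le H$ and $C=3$.
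\begin{itemize}
\item[(i)] Every $\varepsilon_0$-accurate estimator needs $nT\ge e^{cH}$, even if $\|\phi(s)\|^2=d$ for all $s$.
\item[(ii)] Every $\varepsilon_0$-accurate estimator needs $nT\ge e^{c\sqrt H}$, even if $V^\pi$ is one of two known functions in the feature span. Here, as in Theorem~\ref{thm:easy}, no bound is placed on $\sup_s\|\phi(s)\|$.
\end{itemize}
\end{theorem}

The threshold can be read off from a single hidden bit. Suppose the target action preserves the bit and is logged with probability $p=1/\omega$. The other action must bring the average correlation down to $\beta$. It can do so while also erasing some information exactly when $2p-1<\beta$, which is the condition of Theorem~\ref{thm:hard}.

The same construction shows that the bias rate and the sample exponent cannot be improved.

\begin{theorem}[Optimality of the Rates]\label{thm:rates}
\leavevmode
\begin{itemize}
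\item[(i)] Let $\beta,\chi$ satisfy \eqref{threshold}. Under Assumptions~\ref{a:chi}--\ref{a:beta} with $C=2$ and $d=B^2=T+1$, no estimator is $\varepsilon$-accurate, for any $n$, if
\[
\varepsilon<\frac{\chi^2\gamma H}{T+1}\,(\gamma\kappa_\beta)^{T-1}.
\]
\item[(ii)] Fix $\gamma,\chi$ and $\kappa\in(0,1)$ with $\gamma^2\omega\ge1$. Under Assumptions~\ref{a:chi} and~\ref{a:cov} with $\|QP_\pi Q\|\le\kappa$, $C=2$ and $d=B^2=O(\log(1/\varepsilon))$, every $\varepsilon$-accurate estimator needs $nT\ge\varepsilon^{-s+o(1)}$ as $\varepsilon\to0$, with $s$ as in \eqref{size}.
\end{itemize}
\end{theorem}

By part (i), independent two-step tuples leave an error floor for every method, and segments of logarithmic length are necessary. Concealing a small latent model inside a large state space follows \citet{foster} and \citet{jia}. The latter also identified the gap between true and aggregated dynamics that we use for Theorem~\ref{thm:hard}(ii). \citet{jajoo} uses erasure of a hidden bit in a lower bound for POMDPs. The additional requirements here are to disclose $P_b$ and to attain the exact constant in \eqref{threshold}.

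\section{Conclusion}

With stationary data, known ratios and coverage, the worst-case value of action-free features changes at $\chi^2=(1-\beta)/(1+\beta)$. Below this level, a residual mixture computed from the data gives polynomial sample complexity without a correct value model. Above it, even a perfect model of the behavior chain does not.

We have not settled the boundary case. The exponent $s$ is optimal for the class defined by $\kappa$, but its optimal value as a function of $\beta>0$ and $\chi$ remains open. Estimated importance ratios are also outside our analysis.

\begin{thebibliography}{99}\small
\bibitem[Amortila et~al.(2023)]{ajs} Amortila, P., Jiang, N., and Szepesv\'ari, C. (2023), ``The optimal approximation factors in misspecified off-policy value function estimation,'' arXiv:2307.13332.
\bibitem[Biswas et~al.(2026)]{blz} Biswas, A., Li, Y., and Zhu, R. (2026), ``Offline policy evaluation via mixed Bellman residuals and adaptive critic representations,'' arXiv:2609.33186.
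\bibitem[Cerrillo and Cao(2014)]{cerrillo} Cerrillo, J. and Cao, J. (2014), ``Non-Markovian dynamical maps: Numerical processing of open quantum trajectories,'' \emph{Physical Review Letters}, 112.
\bibitem[Dann et~al.(2021)]{dann} Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. (2021), ``Agnostic reinforcement learning with low-rank MDPs and rich observations,'' arXiv:2106.11519.
\bibitem[Duan et~al.(2020)]{djw} Duan, Y., Jia, Z., and Wang, M. (2020), ``Minimax-optimal off-policy evaluation with linear function approximation,'' \emph{ICML}.
\bibitem[Duan and Wainwright(2022)]{duanw} Duan, Y. and Wainwright, M. J. (2022), ``Policy evaluation from a single path: Multi-step methods, mixing and mis-specification,'' arXiv:2211.03899.
\bibitem[Foster et~al.(2022)]{foster} Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022), ``Offline reinforcement learning: Fundamental barriers for value function approximation,'' \emph{COLT}.
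\bibitem[Hu and Wager(2023)]{huwager} Hu, Y. and Wager, S. (2023), ``Off-policy evaluation in partially observed Markov decision processes under sequential ignorability,'' \emph{Annals of Statistics}, 51.
\bibitem[Jajoo(2026)]{jajoo} Jajoo, P. (2026), ``Exponential hardness of off-policy evaluation under history-dependent logging,'' arXiv:2609.19135.
\bibitem[Jia et~al.(2024)]{jia} Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024), ``Offline reinforcement learning: Role of state aggregation and trajectory data,'' \emph{COLT}.
\bibitem[Li and Jiang(2026)]{lijiang} Li, X. and Jiang, N. (2026), ``Q-MMR: Off-policy evaluation via recursive reweighting and moment matching,'' arXiv:2605.06474.
\bibitem[Lin et~al.(2021)]{lin} Lin, Y. T., Tian, Y., Livescu, D., and Anghel, M. (2021), ``Data-driven learning for the Mori--Zwanzig formalism: A generalization of the Koopman learning framework,'' \emph{SIAM Journal on Applied Dynamical Systems}, 20.
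\bibitem[Lorpaiboon et~al.(2024)]{lorpaiboon} Lorpaiboon, C., Guo, S. C., Strahan, J., Weare, J., and Dinner, A. R. (2024), ``Accurate estimates of dynamical statistics using memory,'' \emph{Journal of Chemical Physics}, 160.
\bibitem[Mahadevan and Maggioni(2007)]{mahadevan} Mahadevan, S. and Maggioni, M. (2007), ``Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes,'' \emph{JMLR}, 8.
\bibitem[Mori(1965)]{mori} Mori, H. (1965), ``Transport, collective motion, and Brownian motion,'' \emph{Progress of Theoretical Physics}, 33.
\bibitem[Precup et~al.(2000)]{precup} Precup, D., Sutton, R. S., and Singh, S. (2000), ``Eligibility traces for off-policy policy evaluation,'' \emph{ICML}.
\bibitem[Tang et~al.(2020)]{tang} Tang, Y., Valko, M., and Munos, R. (2020), ``Taylor expansion policy optimization,'' \emph{ICML}.
\bibitem[Uehara et~al.(2020)]{uehara} Uehara, M., Huang, J., and Jiang, N. (2020), ``Minimax weight and Q-function learning for off-policy evaluation,'' \emph{ICML}.
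\bibitem[van der Laan and Kallus(2026)]{vdlk} van der Laan, L. and Kallus, N. (2026), ``Fitted occupancy-ratio evaluation without Bellman completeness,'' arXiv:2607.05375.
\bibitem[Zwanzig(1961)]{zwanzig} Zwanzig, R. (1961), ``Memory effects in irreversible thermodynamics,'' \emph{Physical Review}, 124.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

Cauchy--Schwarz gives $(P_\pi f)^2\le\omega P_b(f^2)$, so $\|P_\pi\|\le\sqrt\omega$ by stationarity. Jensen's inequality gives $\{(1-\gamma)G|f|\}^2\le(1-\gamma)G(f^2)$. Integrating and using Assumption~\ref{a:cov}, the series $Gf$ converges in $L^2(\mu)$ and $\|G\|\le\Gamma$.

Let $W_j=\sum_{i=0}^jU_i\Phi^*K^{j-i}$. Then $W_0=\Phi^*$ and $W_{j+1}=W_jK+U_{j+1}\Phi^*$. Recursion \eqref{weights} says $W_{j+1}\Phi=0$, that is, $U_{j+1}=-W_jK\Phi$. Hence $W_{j+1}=W_jKQ$, and for $j\ge1$,
\begin{equation}\label{closed}
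W_j=\Phi^*(KQ)^j,\qquad U_j=-\Phi^*(KQ)^{j-1}K\Phi .
\end{equation}
In particular $W_k=W_kQ$ and $\|W_k\|\le\zeta_k$.

The summand with $j=0$ may be added to \eqref{mixed}, since it is zero. By \eqref{weights}, the equation becomes
\begin{equation}\label{linear}
D\theta=q,\qquad D=\Big(\sum_{j=0}^kU_j\Big)M_0,\qquad q=\sum_{j=0}^kU_{k-j}g_j .
\end{equation}
As $M_0=I$, every $f\in L^2(\mu)$ satisfies
\begin{equation}\label{key}
\sum_{j=0}^kU_{k-j}\Phi^*(f-K^jf)=D\Phi^*f-W_kf .
\end{equation}

First take $f=G\Phi y$. Then $\Phi^*(f-K^jf)=\sum_{t<j}M_ty$, so the left side of \eqref{key} is $\sum_{i+t\le k-1}U_iM_ty=y$. Thus $D\,\Phi^*G\Phi=I+W_kG\Phi$. The last term has norm at most $1/2$, so $D$ is invertible and $\|D^{-1}\|\le2\Gamma$.

Next take $f=V^\pi$. The left side of \eqref{key} is now $q$, so
\begin{equation}\label{bias}
\|D\theta^*-q\|=\|W_kQV^\pi\|\le\zeta_k\|QV^\pi\| .
\end{equation}
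Multiplying by $D^{-1}$ proves the theorem. \qed

\section{Proof of Proposition \ref{prop:transfer}}

Since $\rho_0-1$ has conditional mean zero,
\[
(P_\pi-P_b)g(s)=\E[(\rho_0-1)\{g(S_1)-P_bg(s)\}\mid S_0=s].
\]
Cauchy--Schwarz and stationarity give
\begin{equation}\label{variance}
\|(P_\pi-P_b)g\|^2\le\chi^2(\|g\|^2-\|P_bg\|^2).
\end{equation}
Let $g=Qg$ have norm one, and put $u=\|QP_bg\|\le\beta$. Then $\|QP_\pi g\|\le u+\chi\sqrt{1-u^2}$. This expression increases in $u$ while $u^2\le1/\omega$, and \eqref{threshold} gives $\beta^2\le(1+\beta)/2<1/\omega$. It is therefore at most $\kappa_\beta$. Finally, $\kappa_\beta<1$ is equivalent to $\chi^2(1-\beta^2)<(1-\beta)^2$, which is \eqref{threshold}.

For (ii), let $Q_0$ be an orthogonal projection and $X$ a bounded operator. Suppose $f,g$ have norm at most one and their images under $I-Q_0$ have norm at most $\tau$. Splitting first $f$ and then $g$ gives
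\begin{equation}\label{angle}
|\langle f,Xg\rangle|\le\|Q_0XQ_0\|+2\tau\|X\| .
\end{equation}
Take $X=P_b$, and let $Q_0$ project off the reference space. Unit vectors orthogonal to $\phi$ have inner product at most $\tau$ with every unit vector of that space, so \eqref{angle} applies. \qed

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

The empirical moments are unbiased, and iterated conditioning gives $\E w_j^2\le(\gamma^2\omega)^j$. Let $v=\max\{1,\gamma\sqrt\omega\}$. Bounding operator norms by Frobenius norms, each $\|\wh M_j-M_j\|$ has root mean square at most $B^2v^k/\sqrt n$. Each of the $k$ reward terms in $\wh g_k$ has root mean square error at most $B\sqrt\omega\,v^k/\sqrt n$. Since $B\ge1$, Minkowski's and Markov's inequalities show that, with probability at least $1-\delta$,
\[
\sum_{j=0}^k\|\wh M_j-M_j\|+\max_{j\le k}\|\wh g_j-g_j\|\le\eta .
\]
We work on this event.

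Regard $M=\sum_jM_jz^j$ as a matrix polynomial modulo $z^{k+1}$, normed by the sum of the norms of its coefficients. This norm is submultiplicative, and \eqref{weights} says $U=M^{-1}$. By \eqref{closed},
\[
\|U\|\le1+\sqrt\omega+\omega\sum_{j\ge2}(\gamma\kappa)^{j-2}\le\Lambda .
\]
As $\Lambda\eta\le1/2$, a Neumann series shows that $\wh U=\wh M^{-1}$ exists, with $\|\wh U\|\le2\Lambda$ and $\|\wh U-U\|\le2\Lambda^2\eta$. Using $\|g_j\|\le H$ and $\Lambda\ge3$, the empirical version of \eqref{linear} satisfies
\[
\|\wh D-D\|\le3\Lambda^2\eta,\qquad\|\wh q-q\|\le3H\Lambda^2\eta .
\]
Since $\|D^{-1}\|\le2\Gamma$ and $12\Gamma\Lambda^2\eta\le1$, we have $\|\wh D^{-1}\|\le4\Gamma$. The error bound follows from $\|\theta^*\|\le H$, \eqref{bias} and
\[
\wh\theta-\theta^*=\wh D^{-1}\{(\wh q-q)+(q-D\theta^*)+(D-\wh D)\theta^*\}.
\]

For the last assertion, note that $x=\Gamma H/\varepsilon$, and take the least $k$ with $8x\zeta_k\le1$. Then
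\[
k\le2+\frac{\log(8\sqrt\omega\,x)}{\log(1/(\gamma\kappa))},\qquad v^{2k}\le\omega^2(8\sqrt\omega\,x)^{s-2}.
\]
Both $s$ and $\Lambda$ are bounded in terms of $\chi$ and $\kappa$. Hence \eqref{size} with a large enough $c$ gives $48x\Lambda^2\eta\le1$. Both side conditions then hold, and each error term is at most $\varepsilon/2$. \qed

\section{Proof of Theorem \ref{thm:easy}}

By Proposition~\ref{prop:transfer}, $\|QP_\pi Q\|\le\kappa_\beta<1$. Put
\[
B_0=\frac{12\Gamma H\sqrt{\omega d}}{\varepsilon},\qquad
\tau=\min\Big\{\frac{\varepsilon}{4H},\frac{1-\kappa_\beta}{4\sqrt\omega}\Big\},\qquad
\mathcal B=\{s:\|\phi(s)\|\le B_0\}.
\]
Then $\mu(\mathcal B^c)\le d/B_0^2$. Rotate $\phi$ so that $\E_\mu[\one_{\mathcal B}\phi\phi^\top]$ is diagonal, with entries $\sigma_i^2$. Keep the features $\psi_i=\one_{\mathcal B}\phi_i/\sigma_i$ with $\sigma_i\ge\tau$. They are orthonormal and $\|\psi(s)\|\le B_0/\tau$. Define $\Psi$ and $\wt Q$ from $\psi$ as before. The discarded functions $\one_{\mathcal B}\phi_i$ are orthogonal with norms below $\tau$, so Bessel's inequality gives
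\begin{equation}\label{bessel}
\|\Phi^*(\one_{\mathcal B}f)\|\le\tau\|f\|\qquad\text{whenever }f=\wt Qf .
\end{equation}

Let $\wt P=\one_{\mathcal B}P_\pi\one_{\mathcal B}$, $\wt K=\gamma\wt P$ and $\wt V=\sum_t\wt K^tr$. By \eqref{angle} and \eqref{bessel},
\[
\|\wt Q\wt P\wt Q\|\le\kappa_\beta+2\tau\sqrt\omega\le(1+\kappa_\beta)/2 .
\]
Run the estimator with features $\psi$, multiplying each $w_j$ with $j\ge1$ by $\prod_{t=0}^j\one_{\mathcal B}(S_t)$. Its moments are unbiased for those of $\wt K$. Appendices~\ref{app:id} and~\ref{app:finite} use only the preceding type of bound, together with bounds on $\|P_\pi\|$, $\|G\|$, the discounted rewards and $\E w_j^2$. These remain valid because $0\le\wt P\le P_\pi$ as kernels and the weights have decreased. So \eqref{size}, with $B=B_0/\tau$ and $\delta=1/3$, gives an estimate $\wt\theta$ with $\|\wt\theta-\Psi^*\wt V\|\le\varepsilon/2$ with probability at least $2/3$. The required $n$ and $T$ have the stated form.

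Return $\Phi^*\Psi\wt\theta$, or zero if no feature was kept. Since $V^\pi-\wt V=G(K-\wt K)\wt V$ and $|(K-\wt K)\wt V|\le H(\one_{\mathcal B^c}+P_\pi\one_{\mathcal B^c})$,
\[
\|V^\pi-\wt V\|\le2\Gamma H\sqrt{\omega d}/B_0=\varepsilon/6 .
\]
The function $\wt Q\wt V$ equals $\wt V$ outside $\mathcal B$. By \eqref{bessel}, $\|\Phi^*\wt Q\wt V\|\le\tau H+H\sqrt d/B_0\le\varepsilon/3$. The three errors sum to at most $\varepsilon$. \qed

\section{Proof of Theorem \ref{thm:root}}

Let $K_b=\gamma P_b$ and $E=K-K_b$. By \eqref{variance}, $\|E\|\le\gamma\chi<1$. For $i\in\{0,1\}$, define
\[
F_i=\Phi^*K_b^i(I-E)^{-1}\Phi,\qquad f_i=\Phi^*K_b^i(I-E)^{-1}r .
\]
Because $QP_b=0$, we have $K_bV^\pi=\Phi u$ with $\|u\|\le H$. The Bellman equation reads $V^\pi=(I-E)^{-1}(r+\Phi u)$, so
\[
u=f_1+F_1u,\qquad\theta^*=f_0+F_0u .
\]
Repeat this with $\Phi y$ in place of $r$. The vector $u_y=\Phi^*K_bG\Phi y$ then satisfies $(I-F_1)(y+u_y)=y$. Hence $I-F_1$ is invertible, with inverse of norm at most $1+\Gamma\le2\Gamma$.

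The $j$th terms of $\wh F_i$ and $\wh f_i$ are unbiased for $\Phi^*K_b^iE^j\Phi$ and $\Phi^*K_b^iE^jr$. Also $\E e_{ij}^2\le(\gamma\chi)^{2j}$. Each of the four estimates thus has root mean square error at most $\{(\gamma\chi)^k+\sqrt\omega B^2/\sqrt n\}/(1-\gamma\chi)$. With probability at least $1-\delta$, their errors sum to at most
\[
\eta'=\frac{8\sqrt\omega\,B^2}{(1-\gamma\chi)\sqrt{n\delta}} .
\]
The proviso implies $4\Gamma\eta'\le1$, so $\|(I-\wh F_1)^{-1}\|\le4\Gamma$ and $\|\wh F_0\|\le2/(1-\gamma\chi)$. For $\wh u=(I-\wh F_1)^{-1}\wh f_1$, we obtain
\[
\|\wh u-u\|\le4\Gamma\|\wh f_1-f_1+(\wh F_1-F_1)u\|\le4\Gamma H\eta' .
\]
Therefore $\|\wh\theta_{\rm c}-\theta^*\|\le H\eta'+\|\wh F_0\|\|\wh u-u\|\le9\Gamma H\eta'/(1-\gamma\chi)$. \qed

\section{Proofs of Theorems \ref{thm:hard} and \ref{thm:rates}}

\subsection{Hiding a bit from the behavior kernel}

Each construction starts from a finite MDP with state $(z,x)$, where $x\in\{\pm1\}$. Both policies depend only on $z$. An unknown sign $\sigma$ multiplies the rewards, whose mean under $\pi_b$ is zero at every state. The behavior kernel has the form
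\begin{equation}\label{product}
p_b(z'|z)\,\frac{1+\beta_zxx'}2,\qquad 0\le\beta_z<1 .
\end{equation}
Initially $z$ is stationary for $p_b$ and $x$ is an independent uniform sign.

Enlarge the state to $(z,x_1,\dots,x_N)$. An unknown coordinate $x_\iota$ plays the role of $x$. Every other coordinate starts uniform and moves independently by the kernel $(1+\beta_zxx')/2$, whatever the action. Then $P_b$ and $\mu$ do not depend on $(\sigma,\iota)$. Under either policy, the other coordinates stay uniform and independent of $(z,x_\iota)$, so coverage is unchanged.

The features are the normalized indicators of $z$. Writing $x^I=\prod_{i\in I}x_i$, the operator $P_b$ sends $f(z)x^I$ to $\beta_z^{|I|}(p_bf)(z)x^I$. Orthogonality of the monomials gives $\|QP_bQ\|\le\max_z\beta_z$.

Let $Y$ collect all values of $z$, actions and rewards in the data, and let $\mathbb P_\sigma$ be its law. Write $\E_\mu V^\pi=\sigma J$.

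\begin{lemma}\label{lem:hide}
If $J>\varepsilon$ and $\TV(\mathbb P_+,\mathbb P_-)<1/3$, then for large $N$ no estimator is $\varepsilon$-accurate on the enlarged family.
\end{lemma}

\begin{proof}
Let $X_i$ collect all values of coordinate $i$ in the data. For $i\ne\iota$, its conditional law $\nu(\cdot|Y)$ has full support and does not depend on $\sigma$. Let $L_\sigma(\cdot|Y)$ be the density of $X_\iota$ given $Y$ with respect to $\nu$. It is bounded and does not depend on $N$.

For uniform $\iota$, the data have density $N^{-1}\sum_iL_\sigma(X_i|Y)$ with respect to $\mathbb P_\sigma(Y)\prod_i\nu(X_i|Y)$. Under this reference law, the density has mean one and variance $O(1/N)$. So the distance between the two mixtures tends to $\TV(\mathbb P_+,\mathbb P_-)$.

The constant function is in the feature span. An $\varepsilon$-accurate estimator would therefore recover $\sigma$ from the sign of $\langle\Phi^*1,\wh\theta\rangle$ with probability at least $2/3$ under both mixtures. This requires distance at least $1/3$.
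\end{proof}

\subsection{The basic environment}

Let $b=\min\{\chi,1\}$. The variable $z$ is a phase that cycles through $0,\dots,m+1$.
\begin{itemize}
\item \emph{Write} (phase $0$). The action is a sign $y$, with mean $0$ under $\pi_b$ and mean $b$ under $\pi$. The next bit is $x'=y$.
\item \emph{Carry} (phases $1,\dots,m$). There are two actions, and $\E[x'\mid x,a]=c(a)x$. Let $c_b$ and $c_\pi$ be the means of $c(a)$ under the two policies, and let $\lambda$ be the mean of $c(a)^2$ under $\pi_b$.
\item \emph{Read} (phase $m+1$). The action $y$ is drawn as in phase $0$. The reward is $\sigma xy$, and $x'$ is a fresh uniform sign.
\end{itemize}
All other rewards are zero. The write and read phases have mismatch $b^2\le\chi^2$. Formula \eqref{product} holds with $\beta_z\in\{0,c_b\}$. The phase is always uniform, so $C=2$ is valid and $d=B^2=m+2$.

Under $\pi$, a read at time $t$ has mean reward $\sigma b^2c_\pi^m$ if $t\ge m+1$, and zero otherwise. Thus
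\begin{equation}\label{gap}
J=\frac{b^2c_\pi^m\gamma^{m+1}H}{m+2}.
\end{equation}

At a logged read, let $u$ be the conditional mean of $x$ given the preceding part of $Y$. If the corresponding write is in the trajectory, $u$ is the written sign times $\prod_{t=1}^mc(a_t)$. Otherwise $u=0$. Hence $\E u^2\le\lambda^m$.

Let $\mathbb P_0$ be the law of $Y$ when $x$ is replaced by a fresh uniform sign at every read. It does not depend on $\sigma$. A sign of mean $u$ has Kullback--Leibler divergence at most $u^2$ from a uniform sign. The chain rule and data processing give $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le nT\lambda^m$, and Pinsker's inequality gives
\begin{equation}\label{tv}
\TV(\mathbb P_+,\mathbb P_-)\le\sqrt{2nT\lambda^m}.
\end{equation}
By Lemma~\ref{lem:hide}, accuracy $\varepsilon<J$ requires $nT\ge\lambda^{-m}/18$. If $T\le m+1$, then $u=0$ always and $\mathbb P_+=\mathbb P_-$.

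\paragraph{Theorem \ref{thm:hard}(i).}
In carry phases, $\pi$ takes action $1$ and $\pi_b$ takes it with probability $p=1/\omega$. The mismatch is $1/p-1=\chi^2$. Set
\[
c(1)=1,\qquad c(0)=-\frac{\max\{p-\beta,0\}}{1-p}.
\]
The hypothesis says $p<(1+\beta)/2$, so $|c(0)|<1$. Thus $c_b=\min\{p,\beta\}$, $c_\pi=1$ and $\lambda<1$. With $m+2=\lfloor H\rfloor$, \eqref{gap} gives $J\ge b^2\gamma^{H-1}\ge b^2/e$. The claim follows for any $\varepsilon_0<b^2/e$.

\paragraph{Theorem \ref{thm:rates}(i).}
Let the carry action be a sign $a$ with $c(a)=a$. Give it mean $\beta$ under $\pi_b$ and mean $\kappa_\beta$ under $\pi$. The mismatch is $(\kappa_\beta-\beta)^2/(1-\beta^2)=\chi^2$, and $b=\chi$ by \eqref{threshold}. Take $m=T-1$. Then $\mathbb P_+=\mathbb P_-$, and \eqref{gap} is the stated bound.

\paragraph{Theorem \ref{thm:rates}(ii).}
Use the policies from Theorem~\ref{thm:hard}(i), with $c(1)=\kappa$ and $c(0)=0$. Then $c_\pi=\kappa$, $c_b=\kappa/\omega$ and $\lambda=\kappa^2/\omega$. In carry phases, $P_\pi$ multiplies each nonconstant monomial by at most $\kappa$. In the other phases it maps monomials to constants. Hence $\|QP_\pi Q\|\le\kappa$. By \eqref{gap}, the largest $m$ with $J>\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log(1/(\gamma\kappa))$. The claim follows because $s=\log(\omega/\kappa^2)/\log(1/(\gamma\kappa))$ when $\gamma^2\omega\ge1$.

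\subsection{A realizable environment}

It remains to prove Theorem~\ref{thm:hard}(ii). Keep the write and carry phases from part (i). Add to $z$ a level $\ell\in\{0,\dots,L\}$, and take $m+2=L+1=\lfloor\sqrt H\rfloor$, so that $d\le H$. Put $\Delta=b^2/16$ and $\vartheta=(1-\Delta)/(1+\Delta)$.

\paragraph{Dynamics.}
The level changes only at a read, by a sign $\xi$, and is then clipped to $[0,L]$. The read action has a second component, \emph{pay} or \emph{move}, which is uniform and independent of $y$ under both policies. Set
\[
\E[\xi\mid x,y,\text{pay}]=-\Delta,\qquad
\E[\xi\mid x,y,\text{move}]=-\Delta+y(b-x)/4 .
\]
Under $\pi_b$, the mean of $\xi$ is $-\Delta$ for both values of $x$. So \eqref{product} holds, and the stationary mass of level $\ell$ is proportional to $\vartheta^\ell$.

Under $\pi$, the mean of $\xi$ given $x$ is $\Delta-bx/8$. After a write, $x$ has mean $b$ and is independent of the level, so the mean of $\xi$ is again $-\Delta$. Only the first read can differ from the behavior level dynamics, with likelihood ratio at most $1/\vartheta\le17/15$. The bit contributes a further factor of at most two. Hence $C=3$ is valid.

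\paragraph{Rewards and value.}
Let $\bar P$ be the target kernel on $z$ with $x$ averaged uniformly, so that $\xi$ has mean $+\Delta$. Define
\[
h=(1-\gamma)\sum_{t\ge0}\gamma^t\bar P^t\one\{\ell=L\},
\]
which takes values in $[0,1]$. At a read state, let $\nabla h$ be the value of $h$ after $\xi=1$ minus its value after $\xi=-1$. Then
\begin{equation}\label{hres}
h-\gamma P_\pi h=(1-\gamma)\one\{\ell=L\}+\one\{\text{read}\}\,\gamma bx\nabla h/16 .
\end{equation}
Replace the rewards by
\[
R=\frac{\sigma b^2}2\left[(1-\gamma)\one\{\ell=L\}\frac{\rho-1}{\mathrm{Var}(\rho\mid z)}
+\one\{\text{read, pay}\}\frac{\gamma xy\nabla h}8\right].
\]
In every phase $|\rho-1|/\mathrm{Var}(\rho\mid z)\le b^{-2}$, so $|R|\le1$. The bracket has mean zero under $\pi_b$, and its mean under $\pi$ is \eqref{hres}. Therefore $V^\pi=\sigma b^2h/2$, which lies in the feature span.

Under $\bar P$, the level chain is stochastically monotone and its stationary mass at $L$ is at least $1-\vartheta\ge\Delta$. Started at $L$, it is thus at $L$ with probability at least $\Delta$ at all times, so $h\ge\Delta$ on that level. Below $L$ its drift is at least $\Delta$ per read. The expected time to reach $L$ is therefore at most $(m+2)L/\Delta\le(H-1)/\Delta$. Jensen's inequality gives $h\ge\Delta e^{-1/\Delta}$ everywhere, and so $J\ge b^2\Delta e^{-1/\Delta}/2$.

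\paragraph{Information.}
By stationarity, deleting the first reward term changes the law of $Y$ by at most $nT\vartheta^L$ in total variation. After this deletion, a read with uniform $x$ has an outcome law that does not depend on $\sigma$. Indeed, under \emph{pay} the reward is symmetric and $\xi$ is independent of $x$, while under \emph{move} the reward is zero. The argument for \eqref{tv} then gives
\[
\TV(\mathbb P_+,\mathbb P_-)\le2nT\vartheta^L+\sqrt{2nT\lambda^m}.
\]
For some $c>0$ and all large $H$, this is below $1/3$ whenever $nT<e^{c\sqrt H}$. Lemma~\ref{lem:hide} with $\varepsilon_0=b^2\Delta e^{-1/\Delta}/3$ proves part (ii), and the same $\varepsilon_0$ serves in part (i). \qed

\end{document}
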